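# Termination of Regret Matching Is Undecidable in Identical Payoff Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The REMIT planner of Banerjee and Kraemer stopped changing its policy after finitely many iterations on every benchmark they tried. They asked whether this can be proven for regret matching in identical payoff games. We show that it cannot even be decided. For simultaneous regret matching with exact expected payoffs, started from uniform play, finite termination is as hard as the halting problem in identical payoff games with 17 players, a fixed number of actions and rational payoffs. The same holds for fading memory at any rational rate in $(0,1)$, and for regret matching$^+$. Every run in our reduction converges to a Nash equilibrium. It either stops at a strict equilibrium with the optimal payoff 1, or moves forever with payoff at most a prescribed $\epsilon$. Hence no computable function of the payoff table bounds the length of terminating runs, and the payoff of the limiting equilibrium cannot be computed.

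**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent Systems*; F.1.1 [**Models of Computation**]: Computability theory

**General Terms**

Algorithms, Theory

**Keywords**

Regret matching, Identical payoff games, Decentralized planning, Undecidability

## INTRODUCTION

Optimal planning in decentralized partially observable Markov decision processes (Dec-POMDPs) is NEXP-complete [5], which makes local search for a Nash equilibrium attractive. Banerjee and Kraemer [4] adapted counterfactual regret minimization [12] to this task. Their algorithm, REMIT, runs regret matching [6] at every node of every agent's policy tree. Their experiments always met a *strong convergence criterion*: the policy became constant after finitely many iterations. They left open whether this can be proven for regret matching techniques in identical payoff games.

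Two limitations have been found since. Anagnostides et al. [2] showed that regret matching can need $m^{\Omega(m)}$ iterations to reach an approximate equilibrium of an $m\times m$ identical payoff game, and doubly exponential bounds are known for related dynamics [1]. Lin et al. [8] constructed an identical payoff game in which simultaneous regret matching stays away from equilibrium forever, so the criterion can fail. They also proved that regret matching$^+$ [11] always approaches the set of equilibria in these games. These results leave room for a useful termination theory. One might recognize the games in which the criterion is met, or bound the running time in those games, at least when the run is known to converge.

We show that none of this is possible, already for 17 players with a fixed number of actions. With simultaneous updates in exact arithmetic, regret matching can simulate an arbitrary computation while it converges, and then terminate exactly when the computation halts. We prove this for the rule in REMIT's definition, for the fading memory rule used in its experiments, and for regret matching$^+$. The lower bounds of [1, 2] concern the first visit to an approximate equilibrium. Ours concern the time to terminate, and the time after which play remains at an approximate equilibrium. Neither has any computable bound.

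Undecidability is known for other learning dynamics in games with unrestricted payoffs. Andrade et al. [3] simulate Turing machines with replicator dynamics, and Hirota [7] obtains noncomputable basin probabilities for replicator dynamics and multiplicative weights. Identical payoffs present two further obstacles. First, the squared steps of regret matching and regret matching$^+$ are summable in such games [8, Lemma 2], so an unbounded computation must proceed with vanishing steps. Second, influence is symmetric: a payoff term that lets one player read another also acts in the opposite direction. Our main work is an exact construction that overcomes both. We use the device of [8] that realizes a polynomial by identical copies of players, and, as they do, we prescribe regrets through a preliminary iteration.

## BACKGROUND

### Regret Matching and REMIT

In an identical payoff game all players receive the same payoff $u$, extended multilinearly to mixed profiles $x$. The instantaneous regret of player $i$ for action $a$ is

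$$r_{i,a}(x)=u(a,x_{-i})-u(x).$$

The *Nash gap* of $x$ is $\max_{i,a}r_{i,a}(x)$. It is zero exactly at Nash equilibria. An action is *played* if it has positive probability.

A *run* starts from uniform strategies $x^0$ and regrets $R^0=0$. All players update simultaneously by one of the following rules, where $[\cdot]_+$ is the coordinatewise positive part.

- **Regret matching (RM):** $R^{t+1}=R^t+r(x^t)$.
- **Fading memory:** $R^{t+1}=R^t+\gamma^{-t}r(x^t)$, for a fixed rational $\gamma\in(0,1)$.
- **Regret matching$^+$ (RM$^+$):** $R^{t+1}=[R^t+r(x^t)]_+$.

Then $x_i^{t+1}$ is proportional to $[R_i^{t+1}]_+$. If that vector is zero, $x_i^{t+1}=x_i^t$. We write $w_t$ for the weight on $r(x^t)$. Multiplying all instantaneous regrets of a player by a positive constant does not change the run.

An identical payoff game is a Dec-POMDP with one state and horizon one. On it, REMIT is RM, because averaging regrets instead of summing them does not affect the strategies. The experiments in [4] use the fading memory update $(1-\alpha)R+\alpha r$, following [9]. After rescaling, this is our second rule with $\gamma=1-\alpha$.

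### The Strong Convergence Criterion

A run *terminates*, or meets the strong convergence criterion, if there is a $t'$ with $x^t=x^{t'}$ for all $t\ge t'$. The least such $t'$ is its termination time.

In [4] the criterion is detected by a sufficient test, which requires all regrets to be nonpositive. In exact arithmetic this test cannot succeed once any regret has been positive, because

$$\langle [R_i^t]_+,[R_i^{t+1}]_+\rangle\ \ge\ \langle [R_i^t]_+,R_i^t+w_tr_i(x^t)\rangle=\|[R_i^t]_+\|^2 .$$

We therefore study the criterion itself.

### Counter Machines

A counter machine has finitely many control states and nonnegative integer counters. Each nonhalting state has one instruction. An instruction either increments a counter and jumps, or tests a counter, jumping to one state if it is zero and otherwise decrementing it and jumping to another. By inserting states, we may assume that no state jumps to itself.

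There is a fixed machine $\mathcal M$ for which halting, started with $z$ in the first counter and zero in the others, is complete for the recursively enumerable sets [10]. We use this machine throughout.

## UNDECIDABILITY OF TERMINATION

Our main result makes the outcome of a run depend on whether $\mathcal M$ halts (all proofs are in the appendix).

**Theorem 1.** *Fix one of the three rules and $\epsilon\in(0,1/2)$. There are an integer $N$ and an algorithm that maps each $z\in\mathbb N$ to an identical payoff game $G_z$ with 17 players, $N$ actions per player and rational payoffs in $[0,1]$. The run on $G_z$ converges to a Nash equilibrium, and:*

*(a) If $\mathcal M$ halts on $z$, the run terminates at a strict pure equilibrium of payoff 1. Some iterate has both payoff above $1/2$ and Nash gap at least $1/(15(N+4))$.*

*(b) Otherwise the run does not terminate, and every iterate has payoff at most $\epsilon$.*

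The games $G_z$ differ only in their payoff entries. This gives the following limits on any convergence theory for these rules.

**Theorem 2.** *Fix the rule, $\epsilon$ and $N$ as in Theorem 1, and consider identical payoff games with 17 players, $N$ actions each and rational payoffs in $[0,1]$.*

*(i) The set of games whose run terminates is complete for the recursively enumerable sets.*

*(ii) No total computable function of the payoff table bounds the termination time of all terminating runs.*

*(iii) Even under the promise that the run converges to a Nash equilibrium, no algorithm finds the limiting payoff with error less than $(1-\epsilon)/2$. Under the same promise, no algorithm finds a time after which the Nash gap stays below $1/(15(N+4))$.*

For REMIT, agents can be traded for horizon. Let one agent with a single observation act 17 times, let the state record its actions, and pay the payoff of $G_z$ at the last step. The policy tree is a path, and the quantity that REMIT accumulates at its $i$th node is exactly $r_i$. Termination of REMIT is thus also undecidable for one agent, horizon 17 and fixed numbers of states and actions. An optimal policy for these problems can be found by comparing a constant number of payoffs.

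## COMPUTATION WITH VANISHING STEPS

Fifteen of the players carry out the computation.

**Theorem 3.** *Fix one of the three rules. For every sufficiently large $N$, one can compute from $z$ a rational identical payoff game with 15 players and $N$ actions each, with the following properties. Every player has an* idle *action and a* reserve *action, player 1 has a third action* stop*, and:*

*(S1) No reserve action is played at any $t\ge1$.*

*(S2) The run converges to the all-idle profile without reaching it. At that profile every player is indifferent among all actions.*

*(S3) Stop is played at some $t\ge1$ if and only if $\mathcal M$ halts on $z$.*

The players communicate by *pulses*. In a pulse, a group of players moves a small probability off the idle action for one iteration. We choose the payoffs so that all regrets remain exact polynomials in the pulse size and the state of the machine. Pulse sizes can then decay forever without any error accumulating.

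Under RM, a clock pulses at scale $s$, a memory at scale $s^2$ and a tester at scale $s^3$. Two features make this work. The tester pulses exactly once per test, early if the test succeeds and late if it fails, so its normalization does not depend on the computation. The memory re-encodes the data between tests, so a single symmetric matrix can describe both what a test reads and what it writes.

The remaining two players have zero regret until stop is played. Since regret matching is scale invariant, an arbitrarily small pulse on stop then moves them to a pure strategy, which ends the computation.

## CONCLUSIONS

The strong convergence criterion of [4] is undecidable in identical payoff games of a fixed size, and terminating runs admit no computable time bound. Neither fading memory nor discarding negative regrets changes this, and neither does a promise of convergence.

Our games have exact ties and exactly tuned payoffs, and the proofs use simultaneous updates with exact expectations. They do not cover generic payoffs, sampled play or alternating updates, where positive results on termination remain possible. We have not minimized the number of players, and we do not know whether termination is decidable for two.

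## APPENDIX

## PROOF OF THEOREM 1

Take $N\ge5/\epsilon$ large enough for Theorem 3, and let $u$ be the payoff from that theorem, scaled so that $|u|\le1$. For a pure profile $a$ of the 15 players, let $\Gamma(a)$ be the fraction who choose their reserve action. Let $\sigma(a)$ be $1$ if player 1 chooses stop, $-1$ if it chooses reserve, and $0$ otherwise.

Add two *alarm* players with actions $b,b'\in\{1,\dots,N\}$. Put $\chi(1)=1$, $\chi(2)=-1$ and $\chi=0$ elsewhere. With $\mathbb I$ the indicator function, define

$$
\begin{aligned}
U={}&\mathbb I(b=b')+\tfrac1N\chi(b)\chi(b')\Gamma(a)\\
&+\tfrac1N\,\mathbb I(b\ne b')\Big[u(a)+\sigma(a)\big(\mathbb I(b=1)+\mathbb I(b'=1)-\tfrac2N\big)\Big].
\end{aligned}
$$

Then $-3/N\le U\le1+1/N$. The payoff of $G_z$ is $(NU+3)/(N+4)$, which has the same run as $U$.

Suppose both alarm players are uniform. Averaging over $b,b'$ gives $U=1/N+(N-1)u/N^2$. So the 15 players follow the run of Theorem 3, and the payoff in $G_z$ is at most $5/(N+4)\le\epsilon$. For either alarm player, actions $2,\dots,N$ are tied, and action 1 exceeds them in $U$ by $(N-2)\sigma(x^t)/N^2$. We have $\sigma(x^0)=0$. For $t\ge1$, (S1) shows that $\sigma(x^t)$ is the probability of stop.

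If $\mathcal M$ does not halt, the alarm players therefore keep zero regrets and stay uniform. By (S2) the run converges without terminating, and all 17 players are indifferent at the limit. This proves (b).

If $\mathcal M$ halts, let $t^*\ge1$ be the first iteration after the initial one at which stop is played. At $t^*+1$ both alarm players play action 1 with probability one. They keep doing so, because it yields $U\ge1$ and a deviation yields $U\le3/N$.

From then on, each other player faces fixed payoffs in $G_z$. Its reserve action has an advantage $c=1/(15(N+4))$, and its other actions are tied. By (S1), iterate $t^*+1$ has Nash gap at least $c$, and its payoff exceeds $1/2$.

If such a player gives its reserve action probability $p$, that action's regret gains $w_tc(1-p)$. Every other regret loses $w_tcp$, subject to clipping under RM$^+$. Since $w_t\ge1$, the probability $p$ becomes positive in finite time and is nondecreasing afterwards. All other regrets then become nonpositive in finite time. The run terminates with $b=b'=1$ and $\Gamma=1$, which is a strict equilibrium of payoff 1. □

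## PROOF OF THEOREM 2

We first show that a run is constant from time $t$ on if and only if $x^t$ is a Nash equilibrium. At an equilibrium, $r\le0$ and $r$ vanishes on played actions, so $[R]_+$ never changes again. Conversely, suppose the run is constant and $r_{i,a}>0$. Then $R_{i,a}\to\infty$, so $a$ is played. Since $\langle x_i,r_i\rangle=0$, some played action $b$ has $r_{i,b}<0$. Its regret eventually becomes nonpositive, and it ceases to be played, a contradiction.

All iterates are rational and computable, so termination is recursively enumerable. Theorem 1 now gives (i).

Given a bound as in (ii), we could decide halting by running $G_z$ for that many iterations and testing for an exact equilibrium.

For (iii), the stated approximation would distinguish limiting payoff 1 from limiting payoff at most $\epsilon$. Given a time after which the gap stays below $1/(15(N+4))$, Theorem 1 shows that $\mathcal M$ halts exactly when some iterate up to that time has payoff above $1/2$. □

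## PROOF OF THEOREM 3

We first rewrite the machine and prove two lemmas. We then treat each rule.

### A Cyclic Program

Represent a configuration by a vector $D$. Its coordinates are a constant 1, an indicator for each control state, the counters, and a flag $f$ that is initially 0. The constant coordinate lets us regard affine functions of $D$ as linear.

List the *transitions* of $\mathcal M$ cyclically. An increment instruction gives one unguarded transition. A test instruction gives its zero transition, guarded by the counter, followed immediately by its decrement transition, unguarded. The halting state gets an unguarded transition that changes nothing.

Consider a transition whose source state has indicator $q$. Let $v$ be its guarding counter, or $v=0$ if it is unguarded. Replace it by two consecutive *tests* $(\ell,\ell',c)$:

| test | $\ell$ | $\ell'$ | vector $c$ |
|---|---|---|---|
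| first | $1-q+v+f$ | $-f$ | adds 1 to $f$ |
| second | $1-f$ | $f$ | subtracts 1 from $f$ and performs the transition |

Number the tests by $j\in\mathbb Z_n$, where $n\ge4$. Let $D_0$ encode the input $z$. In *round* $k$, with $j=k\bmod n$, put

$$e_k=\mathbb I(\ell_j(D_k)=0),\qquad D_{k+1}=D_k+e_kc_j .$$

A transition is performed exactly when control is at its source and its guard is zero. A decrement is performed only when the preceding zero transition has found the counter positive, because no state jumps to itself. Each sweep performs at least one transition. So the program simulates $\mathcal M$, and the first test $j^*$ of the halting transition ever succeeds if and only if $\mathcal M$ halts. By inspection:

- **(T1)** $D_k\ge0$, $\|D_k\|=O(z+k+1)$, and $\ell_i(D_k)$ is a nonnegative integer for every test $i$.
- **(T2)** For $j=k\bmod n$, we have $\ell'_j(D_k)\ge0$, with equality if $e_k=0$.
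- **(T3)** $\ell_j(c_j)=1$ and $\ell'_j(c_j)=-1$.

### Teams and Pulses

A *team* acts like one player, except that the payoff may be any polynomial $\Phi$ in the teams' mixed strategies. Team $i$ uses the instantaneous regrets

$$r_{i,a}=\partial_{i,a}\Phi-\sum_bx_{i,b}\,\partial_{i,b}\Phi .$$

Each team has $N$ actions: an idle action, some *working* actions, and at least one *spare* action. The first spare is the reserve. The next lemma adapts Lemmas 4 and 6 of [8].

**Lemma 4.** *Let $\Phi$ be rational, of degree at most $d_i$ in $x_i$, where $d_i\ge3$. Let $\rho_i$ be nonzero rational vectors whose entries sum to zero. Suppose the team dynamics started at time 1 with regrets $\rho_i$ (clipped under RM$^+$) never play a reserve action. Then one can compute a rational identical payoff game, with $d_i$ players for team $i$, in whose run each of these players uses $x_i^t$ for all $t\ge1$. Whenever teammates agree and no reserve is played, their instantaneous regrets are $r_i/d_i$.*

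**Proof:** Let $v_i=N^2(\rho_i-r_i(x^0))$. Its entries sum to zero. Add $\sum_i x_{i,\mathrm{reserve}}^2\langle v_i,x_i\rangle$ to $\Phi$. At uniform play the added gradient is $v_i/N^2$, which has mean zero, so the first instantaneous regrets become $\rho_i$. The added gradient vanishes when no reserve is played.

Multiply each monomial by powers of $\sum_ax_{i,a}$ to make its degree in $x_i$ exactly $d_i$. This changes neither values nor regrets on the simplices. Let $u$ be the multilinear form that is symmetric in $d_i$ arguments for each team and equals this polynomial when teammates agree. By the chain rule, each member then has instantaneous regrets $r_i/d_i$. The claim follows by induction and scale invariance. □

We call iteration $\tau+1$ *tick* $\tau$. Set $\delta=\delta_0/(z+1)$, where $\delta_0>0$ is a sufficiently small rational number. All implied constants, and all conditions on $\delta_0$, are independent of $z$ and $k$. The constructions are therefore computable from $z$.

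Under RM and fading memory, $\Phi$ will depend only on working probabilities. Each of these two constructions uses three rational *ratios* $\mu\in(0,1)$. Choose a rational $\kappa$ with $(1+\kappa)(1-\mu^2)>4$ for all three, and define

$$S(m)=1+m-\kappa m^2,\qquad P(m)=mS(m),\qquad W(m)=(1-m)S(m),$$

$$g_\mu(m)=\frac{W(m)-W(\mu m)}{m},\qquad E_\mu(m)=(1-m)g_\mu(m).$$

Since $W(m)=1-(1+\kappa)m^2+\kappa m^3$, the function $g_\mu$ is a quadratic polynomial with $g_\mu(0)=0$ and $g_\mu'(0)<-4$. For small $m>0$,

$$0<P(m)<2m,\qquad P(m)+E_\mu(m)<-3m. \tag{1}$$

**Lemma 5.** *Suppose a team has idle regret $W(m)$, negative spare regrets, and working regrets whose positive parts sum to $P(m)$. Then working action $a$ has probability $[R_a]_+/S(m)$, and these probabilities sum to $m$. Suppose also that $w_t\partial_a\Phi=g_\mu(m)+f_a$ for every working $a$, with $f_a=0$ if $a$ is played. Then the idle regret becomes $W(\mu m)$, and each working regret gains $E_\mu(m)+f_a$.*

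**Proof:** We have $W+P=S$. The mean weighted derivative is $mg_\mu(m)=W(m)-W(\mu m)$. Subtract it from each weighted derivative. □

We call this a *pulse* of size $m$ and ratio $\mu$. If a team plays only its idle action, its idle regret is unchanged and each working regret gains $w_t\partial_a\Phi$.

In both constructions, the initial working regrets are $O(\delta_0)$. The idle regret is always $W(m)$, where $m$ is the size of the team's next pulse, and so it lies in $(1-1/(2N),1)$. Give the spares equal initial regrets that make the total zero. These are at most $-1/(2N)$. They receive the same increments as the idle regret, so they stay negative. We need not consider them again.

### The Rule RM

The following lemma handles the symmetry of influence. Write $\mathbf 1_a$ for a unit vector.

**Lemma 6.** *For every sufficiently small rational $\nu>0$ there is a finite set of* channels*, consisting of symbols $Y_j,\bar Y_j$ and disjoint nonempty sets $M_j$ for $j\in\mathbb Z_n$, together with a rational symmetric matrix $A$ and rational linear maps $Z_j$, such that the following hold. Here $\Pi_j$ is the coordinate projection onto $M_j$.*

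- **(L1)** *$A$ has zero diagonal, and $\Pi_jA\Pi_j=0$.*
- **(L2)** *$(Z_jD)_{Y_j}=-2\ell_j(D)$ and $(Z_jD)_{\bar Y_j}=-2\ell_j'(D)$.*
- **(L3)** *$A(\mathbf 1_{Y_j}-\mathbf 1_{\bar Y_j})=Z_jc_j$. In particular, $A_{\bar Y_jY_j}=2$.*
- **(L4)** *$Z_j+2A\Pi_jZ_j=\nu Z_{j+1}$.*

**Proof:** Identify linear functions with column vectors, and put

$$B_j=(\ell_j-\ell_j')(\ell_j-\ell_j')^\top+I-\frac{c_jc_j^\top}{c_j^\top c_j}.$$

By (T3), $B_j$ is positive definite and $B_jc_j=2(\ell_j-\ell_j')$. For small $\nu$, every $T_j=(B_j-\nu^2B_{j+1})/2$ is positive definite. Diagonalize $T_j/2$ by a rational congruence, and write each diagonal entry as a sum of four rational squares. This gives a rational matrix $V_j$ with $T_j=2V_j^\top V_j$. Let $M_j$ index its rows.

Take the direct sum of $n$ copies of the configuration space, with inclusions $H_j$. Define a symmetric matrix $J$ on it by

$$H_j^\top JH_j=-B_j,\qquad H_j^\top JH_{j+1}=H_{j+1}^\top JH_j=-\frac{B_j+\nu^2B_{j+1}}{2\nu},$$

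with all other blocks zero. For $\Delta_j=\nu H_{j+1}-H_j$, expansion gives $\Delta_j^\top J\Delta_j=0$ and $\Delta_j^\top JH_j=T_j$. Hence $Q_j=\Delta_jT_j^{-1}V_j^\top$ satisfies

$$Q_j^\top JQ_j=0,\qquad Q_j^\top JH_j=V_j,\qquad 2Q_jV_j=\Delta_j. \tag{2}$$

Assign a vector $v_a$ to every channel. For $a\in M_j$, take the corresponding column of $Q_j$. Also take

$$v_{Y_j}=2H_jB_j^{-1}\ell_j,\qquad v_{\bar Y_j}=2H_jB_j^{-1}\ell'_j .$$

Define $(Z_jD)_a=v_a^\top JH_jD$. This gives (L2). Moreover $v_{Y_j}-v_{\bar Y_j}=H_jc_j$, so (T3) gives

$$v_{Y_j}^\top Jv_{Y_j}-v_{\bar Y_j}^\top Jv_{\bar Y_j}=-2\ell_j(c_j)-2\ell'_j(c_j)=0 .$$

Set $A_{ab}=v_a^\top Jv_b$, except that for each $j$ we subtract $v_{Y_j}^\top Jv_{Y_j}$ from the four entries with $a,b\in\{Y_j,\bar Y_j\}$. Together with (2), this gives (L1). The subtraction cancels in the difference of the two columns, which gives (L3). Finally, (2) gives

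$$(2A\Pi_jZ_jD)_a=2v_a^\top JQ_jV_jD=v_a^\top J\Delta_jD,$$

which is (L4). □

Fix a rational $\lambda\in(0,1/2]$ such that Lemma 6 applies with $\nu=\lambda^9$. Round $k$ consists of ticks $3k,3k+1,3k+2$. The *phase* of a tick is its residue modulo $K=3n$. Within round $k$, write $s=\delta\lambda^{3k}$, $j=k\bmod n$ and $e=e_k$. Three teams are to follow this schedule.

- The *clock* has one working action for each phase $p$, with probability $y_p$. At tick $\tau$ it pulses on the current phase, with size $\delta\lambda^\tau$ and ratio $\lambda$.
- The *tester* has working actions $Y_i,\bar Y_i$ for $i\in\mathbb Z_n$. It pulses once per round, with size $s^3$ and ratio $\nu$. It uses $Y_j$ at the first tick if $e=1$, and $\bar Y_j$ at the second tick if $e=0$.
- The *memory* has working actions $c^+,c^-$ for each channel $c\in\bigcup_iM_i$. At the third tick it pulses on the actions of $M_j$, with size $s^2$ and ratio $\lambda^6$.

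We call $Y_j$, $\bar Y_j$ and the actions of $M_j$ *scheduled* at the first, second and third tick respectively, whatever the value of $e$.

**The payoff.** Let $m_T$ and $m_M$ be the total working probabilities of the tester and the memory. Put $\xi_a=x_a$ on tester channels and $\xi_c=x_{c^+}-x_{c^-}$ on memory channels. Let $\Psi_\mu(m)=\int_0^mg_\mu$, and let

$$\phi(y)=S\Big(\lambda^{-4}\sum_{p\equiv2\ (\mathrm{mod}\ 3)}y_p^2\Big).$$

On schedule, $\phi=S(s^2)$ at the third tick and $\phi=1$ at the others. Define

$$
\begin{aligned}
\Phi={}&\sum_p\big[\Psi_\lambda(y_p)+y_{p+1}(\omega y_p+h(y_p))\big]+\Psi_\nu(m_T)+\Psi_{\lambda^6}(m_M)\\
&+\tfrac12\phi(y)\,\xi^\top A\xi+\sum_{p,a}x_aF_{p,a}(y_p).
\end{aligned}\tag{3}
$$

In the last sum, $a$ ranges over the working actions of the tester and the memory. The number $\omega$ and the polynomials $h,F_{p,a}$ are chosen below. These polynomials will be divisible by $y^2$, and $F_{p,a}$ will be zero when $a$ is scheduled in phase $p$.

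We prove by a joint induction on ticks that the three teams have the regrets stated below and follow the schedule.

**The clock.** On schedule, $\xi^\top A\xi=0$ by (L1). Also, every product $x_aF'_{p,a}(y_p)$ vanishes. So only the first sum in (3) affects the clock. When $y_p=y$ is its only positive working probability, its derivatives are $g_\lambda(y)$ at $p$, $\omega y+h(y)$ at $p+1$, $\omega y$ at $p-1$, and zero elsewhere. Each regret gains its derivative plus $W(\lambda y)-W(y)$.

Thus, for $1\le i<K$, an action that pulsed with size $y$ has, $i$ ticks later, the regret

$$C_i(y)=P(y)+g_\lambda(y)+W(\lambda^iy)-W(y)+\mathbb I(i\ge2)\,\omega\lambda y .$$

After $K$ ticks it has the regret needed for its next pulse, provided that

$$P(\lambda^Ky)=P(y)+g_\lambda(y)+W(\lambda^Ky)-W(y)+\omega(\lambda+\lambda^{K-1})y+h(\lambda^{K-1}y).$$

The linear terms of this identity define $\omega$, and give $\omega>3$. The remaining terms define $h$, which is divisible by $y^2$ and has degree at most 3.

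Each $C_i$ vanishes at zero. Its linear coefficient is $1+g'_\lambda(0)<0$ for $i=1$, and $\lambda^K-\omega\lambda^{K-1}<0$ for $i\ge2$. So the action is not played between its pulses. To start the clock, give action $0$ the regret $P(\delta)$, and give action $-i$ the regret $C_i(\delta\lambda^{-i})$.

**The invariant for tester and memory.** For a channel vector $\zeta$, let $\zeta[a]=\zeta_a$ for a tester action and $\zeta[c^\pm]=\pm\zeta_c$ for a memory action. The *signals* at the three ticks are

$$\zeta^1=s^3Z_jD_k,\qquad \zeta^2=\zeta^1+es^3A\mathbf 1_{Y_j},\qquad \zeta^3=s^3Z_jD_{k+1}.$$

By (T1) and $(z+1)(k+1)s\le\delta_0$, all their entries are $O(\delta_0s^2)$.

Every working action also has a *baseline* $\beta_a$. It equals $-s^2$, except at the action's scheduled tick and the tick after it. The exceptions are as follows, where $s$ refers to the round of the scheduled tick.

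| action | scheduled tick | following tick |
|---|---|---|
| $Y_j$ | $P(s^3)$ | $P(s^3)$ |
| $\bar Y_j$ | $P(s^3)$ | $P(s^3)+E_\nu(s^3)$ |
| $c^\pm$, $c\in M_j$ | $P(s^2)/(2\lvert M_j\rvert)$ | $P(s^2)/(2\lvert M_j\rvert)+E_{\lambda^6}(s^2)$ |

The invariant is that, at the start of the $i$th tick of the round,

$$R_a=\beta_a+\zeta^i[a]+\mathbb I(i=2,\ a\text{ a tester action})\;eE_\nu(s^3). \tag{4}$$

We use (4) to define the initial regrets, taking $s=\delta\lambda^{-3}$ in the table for the actions of $M_{n-1}$.

**The invariant implies the schedule.** An action with baseline $-s^2$ has negative regret, because the signals are small and $E_\nu(s^3)<0$. For the other cases we use (1), (T1)–(T3), (L2) and (L3).

- At the first tick, $Y_j$ has regret $P(s^3)-2s^3\ell_j(D_k)$. This is $P(s^3)$ if $e=1$ and negative otherwise. At the second tick $eE_\nu(s^3)$ is added, so it is negative in both cases.
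- At the second tick, $\bar Y_j$ has regret $P(s^3)-2s^3\ell'_j(D_k)+e(2s^3+E_\nu(s^3))$. This is $P(s^3)$ if $e=0$ and negative otherwise. At the third tick its regret is at most $P(s^3)+E_\nu(s^3)+2s^3<0$, because $\ell_j'(D_{k+1})\ge-1$.
- At the third tick, the actions of $M_j$ all have positive regret, since their baselines dominate the signals. The signals cancel in pairs, so these regrets sum to $P(s^2)$. At the following tick their baselines are below $-3s^2$, so their regrets are negative.

**The update preserves the invariant.** The quadratic form in (3) contributes $(\phi A\xi)[a]$ to $\partial_a\Phi$. By (L1) this is zero for played actions, so Lemma 5 applies. Leave the terms $F_{p,a}$ aside for the moment. Let $o_a$ be the change in $R_a$ minus the change in the last two terms of (4).

At the first tick, $R_a$ gains $es^3(A\mathbf 1_{Y_j})[a]$, and a tester action also gains $eE_\nu(s^3)$. So $o_a=0$.

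At the second tick, $R_a$ gains $(1-e)s^3(A\mathbf 1_{\bar Y_j})[a]$, and a tester action also gains $(1-e)E_\nu(s^3)$. By (L3), $\zeta^3-\zeta^2=-es^3A\mathbf 1_{\bar Y_j}$. So

$$o_a=s^3(A\mathbf 1_{\bar Y_j})[a]+\mathbb I(a\text{ a tester action})\,E_\nu(s^3).$$

At the third tick, $\xi=2\Pi_j\zeta^3/S(s^2)$. By (L4), $\zeta^3+\phi A\xi=\nu s^3Z_{j+1}D_{k+1}$, which is the first signal of the next round. So $o_a=E_{\lambda^6}(s^2)$ for memory actions, and $o_a=0$ for tester actions.

In every case $o_a$ is independent of $D_k$ and $e$. Define

$$F_{p,a}=(\text{next baseline of }a)-(\text{current baseline of }a)-o_a,$$

written as a polynomial in $y_p$, which is a fixed multiple of $s$. It is divisible by $y_p^2$ and has degree at most 9. The table and (L1) show that it is zero when $a$ is scheduled. Adding these terms makes (4) hold at the next tick, and completes the induction.

The degrees of $\Phi$ in the clock, the tester and the memory are at most 9, 3 and 3. Lemma 4 therefore gives a game with 15 players. Let player 1 belong to the tester, and let stop be $Y_{j^*}$. Then (S1) and (S3) hold. Working probabilities tend to zero, and the clock's total is always positive. Every monomial of $\Phi$ has degree at least two in working probabilities, so all derivatives vanish at the all-idle profile. This gives (S2).

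### The Fading Memory Rule

Here the growing weights permit one-way influence, and no memory team is needed. Round $k$ consists of ticks $2k$ and $2k+1$, phases are taken modulo $2n$, and $s=\delta\gamma^k$. Fix a rational $\mu\in(\gamma,1)$.

The clock has one working action per phase, scheduled in that phase. Its two pulses in a round have sizes $s,\mu s$ and ratios $\mu,\gamma/\mu$. The tester follows the same schedule as before, now with size $s$ and ratio $\gamma$.

A working action $a$ can be played in only one phase. There its probability is a constant times $s$, and $w_t$ is a constant times $s^{-2}$. So for any rational polynomial $F$ there is a rational polynomial $\hat F$, divisible by $x^2$ and of degree at most $\deg F+2$, with $w_t\hat F(x_a)=F(s)$ whenever $a$ is played.

Suppose $a$ and $b$ are never played at the same tick. Then the term $x_b\hat F(x_a)$ adds $F(s)$ to $w_t\partial_b\Phi$ when $a$ is played, and affects no derivative otherwise. For $b=a$, the term $\int_0^{x_a}\hat F$ does the same. In either case we say that $a$ *sends* $F$ to $b$.

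Baselines are now zero, with the following exceptions. The baseline of $Y_j$ is $P(s)$ at both ticks of its round. For $\bar Y_j$ and for each clock action, it is $P(m)$ at the scheduled tick and $P(m)+E(m)$ at the following tick. Here and below, $m$, $g$ and $E$ refer to the size and ratio of the pulse in question.

The invariant is that every working regret equals its baseline, with two additions. Each $Y_i$ has the extra term $-2\delta\ell_i(D_k)$. At the second tick, each tester action has the extra term $eE_\gamma(s)$. We define the initial regrets by this invariant, taking $s=\delta/\gamma$ for the preceding round.

By (1), (T1) and $s\le\delta$, the invariant implies the schedule. Indeed, the only positive working regrets are those of the current clock action, of $Y_j$ at the first tick when $e=1$, and of $\bar Y_j$ at the second tick when $e=0$. Each equals $P(m)$.

Let $\Phi$ be the sum of the terms for the following messages.

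1. Every working action sends $g(m)$ to every working action of its own team, including itself.
2. $\bar Y_j$ sends the constant $2\delta\ell_i(c_j)$ to every $Y_i$.
3. The current clock action sends to each working action $b$ its next baseline, minus its current baseline, minus $o_b$. For clock actions, $o_b=E(m)$ for the current clock pulse. For tester actions, $o_b=0$ at the first tick. At the second tick, $o_{\bar Y_i}=E_\gamma(s)$ and $o_{Y_i}=E_\gamma(s)+2\delta\ell_i(c_j)$.

The third message is zero for every scheduled action, so it needs no term between actions played together. Lemma 5 now shows that clock regrets follow their baselines. At the first tick, tester regrets change by the baseline change plus $eE_\gamma(s)$. At the second tick, a tester regret changes by the baseline change plus $(1-e)o_b-o_b=-eo_b$. This removes the term $eE_\gamma(s)$ and replaces $\ell_i(D_k)$ by $\ell_i(D_{k+1})$. The invariant is preserved.

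The degree of $\Phi$ is at most 6 in each team. Apply Lemma 4 with 9 clock players and 6 tester players, and let stop be $Y_{j^*}$. Properties (S1)–(S3) follow as for RM.

### The Rule RM$^+$

Use one team, whose working actions form $2n$ cyclically ordered blocks, two for each test. The first block of test $j$ has one action per coordinate of $D$, and the second has one more. Each block $G$ has a linear map $L_G$ into the coordinates of the next block $G'$. For the two blocks of test $j$, these maps are

$$D\mapsto(D,\,1-\ell_j(D)),\qquad (D,e)\mapsto D+ec_j,$$

where 1 denotes the constant coordinate of $D$. By (T1), applying these maps and taking positive parts sends $D_k$ to $(D_k,e_k)$ and then to $D_{k+1}$. Both steps commute with positive scaling.

Let $x_G$ be the vector of probabilities in $G$, and $m_G$ its sum. Let $\bar m_G$ be the total probability of all non-idle actions outside $G$, including spares. Define the cubic

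$$\Phi=\sum_G\big[-m_G^2-2m_G^2\bar m_G+m_G\langle x_{G'},L_Gx_G\rangle\big].$$

Suppose only the idle action and block $G$ are played, and put $m=m_G$. The derivative is $-2m$ on $G$, $-2m^2+m(L_Gx_G)_a$ at $a\in G'$, and $-2m^2$ at all other non-idle actions. Its mean is $-2m^2$. The instantaneous regrets are therefore

$$2m^2\ \text{ for idle},\qquad -2m(1-m)\ \text{ on }G,\qquad mL_Gx_G\ \text{ on }G',\qquad 0\ \text{ elsewhere}.$$

Start with idle regret 1, regrets $\delta D_0$ on the first block, and zero on the other blocks. Negative spare entries make the total zero and are clipped. Let $C$ bound the $\ell_1$ operator norms of the maps $L_G$. For small $\delta_0$, initially $m\le\min\{1/10,1/(2C)\}$.

As long as this bound holds and the idle regret lies in $[1,1.1]$, each regret in $G$ is at most $1.1m/(1-m)<2m(1-m)$. So the update clears $G$. The next block receives the regrets $m[L_Gx_G]_+$, and its total probability is at most $Cm^2\le m/2$. The idle regret gains at most $2\sum_{i\ge0}(2^{-i}/10)^2<0.1$ in total, so the bounds persist.

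The blocks thus hold positive multiples of $D_0$, $(D_0,e_0)$, $D_1,\dots$ in turn. Their total probabilities tend to zero, and remain positive because of the constant coordinate. All derivatives vanish at the all-idle profile. Let stop be the extra action in the second block of test $j^*$, and apply Lemma 4 with 15 players. This gives (S1)–(S3) and completes the proof of Theorem 3. □
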